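\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bs}{\boldsymbol{s}}

\begin{document}

\title{A short proof of the prediction bound in functional regression with discrete and noisy covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When functional covariates are recorded with noise on a grid, a scalar response can be predicted by regression on estimated factor scores. H\"ormann and Jammoul bounded the error of this predictor for dependent curves and a growing number of factors. We prove their bound from one deterministic inequality and elementary moment calculations. The inequality comes from a dimension count, in a norm which gives the new observation as much weight as the whole sample. No rotation matrix, no consistency of the scores and no eigenvector perturbation theorem is needed. Under the original assumptions the argument also gives a sharper rate.
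\end{abstract}

\section{Introduction}

Let $(X_t)$ be a stationary sequence of centered random curves on $[0,1]$. Each curve is measured with error on a grid $\bs=(s_1,\ldots,s_p)$, so that the data are the vectors
\begin{equation}\label{e:obs}
Z_t=X_t(\bs)+U_t,\qquad X_t(\bs)=(X_t(s_1),\ldots,X_t(s_p))'.
\end{equation}
The curves are linked to scalar responses by
\begin{equation}\label{e:model}
Y_t=\int_0^1\beta(s)X_t(s)\,ds+\varepsilon_t,\qquad \beta\in L^2[0,1],
\end{equation}
and the task is to predict $Y_{T+1}$ from $Z_1,\ldots,Z_{T+1}$ and $Y_1,\ldots,Y_T$.

Prediction in model \eqref{e:model} was studied by \citet{caihall} and \citet{crambes}. \citet{hj} avoid smoothness conditions by treating \eqref{e:obs} as a factor model with $L$ factors and regressing on the estimated scores. Their main result, Theorem~3, bounds the prediction error as $T$, $p$ and $L$ diverge. Its proof aligns estimated and true scores by a random matrix $H$ and splits the error into six terms. It uses eight lemmas, three of which rest on five lemmas of \citet{hjsignal}. The dominant term comes from showing that $H$ is nearly orthogonal.

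Such rotation matrices are standard in factor analysis and forecasting; see \citet{bai} and \citet{baing06}. \citet{baing20} simplify this theory for a fixed number of strong factors, while keeping the rotations. \citet{ofner} allow a growing rank in the related problem of reconstructing curves. Their rate depends on $L$ much more mildly than that of \citet{hj}, but they require exponential mixing and tails, a Lipschitz covariance and a growth restriction on $L$. Principal component regression has also been analysed without estimating the scores. \citet{agarwal} bound errors averaged over the sample, and \citet{bing} treat independent sub-Gaussian data and a new observation which does not enter the principal components. The present problem concerns the error at one given time point of a dependent series, under four moments and with no restriction on $L$.

We give a short, self-contained proof of Theorem~3 of \citet{hj}. Sections~\ref{s:factor} and~\ref{s:pred} describe the model, the predictor and the idea. Section~\ref{s:bounds} states the results and Section~\ref{s:concl} concludes. The proofs are in the Appendix.

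\section{The underlying factor model}\label{s:factor}

We write $\|\cdot\|$ for the Euclidean, spectral and $L^2$ norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Let $\lambda_1\geq\lambda_2\geq\cdots$ and $\varphi_1,\varphi_2,\ldots$ be the eigenvalues and orthonormal eigenfunctions of the covariance operator of $X_t$. For $L\leq T+1$ with $\lambda_L>0$, the factor scores and loadings are
$$
f_t=\big(\langle X_t,\varphi_\ell\rangle/\sqrt{\lambda_\ell}\,\big)_{\ell\leq L},\qquad
B=\big(\sqrt{\lambda_1}\varphi_1(\bs),\ldots,\sqrt{\lambda_L}\varphi_L(\bs)\big).
$$
Note that $Ef_tf_t'=I_L$. Our five assumptions are those of \citet{hj}, with the same numbering. The first says that $L$ factors describe the signal on the grid.

\begin{Assumption}\label{a:L}
We have $X_t(\bs)=Bf_t$, where $L=L(T)$ may diverge.
\end{Assumption}

Put $b=(\sqrt{\lambda_\ell}\langle\beta,\varphi_\ell\rangle)_{\ell\leq L}$. As in Section~4.1 of that paper, the benchmark is the infeasible predictor $\widetilde Y_t=f_t'b$. It satisfies
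\begin{equation}\label{e:b}
E\widetilde Y_t^2=\|b\|^2\leq\lambda_1\|\beta\|^2.
\end{equation}
If $\beta^\perp$ denotes the component of $\beta$ orthogonal to $\varphi_1,\ldots,\varphi_L$, then
\begin{equation}\label{e:reg}
Y_t=\widetilde Y_t+\rho_t+\varepsilon_t,\qquad \rho_t=\langle\beta^\perp,X_t\rangle.
\end{equation}

\begin{Remark}\label{r:rho}
\citet{hj} work with $\rho_t=0$, which holds when the whole curves lie in the span of $\varphi_1,\ldots,\varphi_L$. Then $\widetilde Y_t=Y_t-\varepsilon_t$. Since Assumption~\ref{a:L} constrains the curves only on the grid, we allow $\rho_t\neq0$ as well. This is the sole purpose of Lemma~\ref{l:rho} below.
\end{Remark}

\section{Regression on the scores as a projection}\label{s:pred}

Set $n=T+1$, $Z=(Z_1,\ldots,Z_n)$, $U=(U_1,\ldots,U_n)$ and $F=(f_1,\ldots,f_n)'$, so that
$$
Z'=FB'+U',\qquad \widetilde Y:=(\widetilde Y_1,\ldots,\widetilde Y_n)'=Fb.
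$$
Let $\hat\gamma_1\geq\cdots\geq\hat\gamma_L$ be the largest eigenvalues of $Z'Z/n$, with orthonormal eigenvectors $\hat E=(\hat e_1,\ldots,\hat e_L)$. The estimated scores $\hat f_t'$ are the rows of $\hat F=\sqrt n\hat E$. With $Y_{(-)}=(Y_1,\ldots,Y_T,0)'$, the predictor is
$$
\widehat Y_{T+1}=\frac1n\hat f_n'\hat F'Y_{(-)}=(\Pi Y_{(-)})_n,\qquad \Pi=\hat E\hat E'.
$$
Here $\Pi$ is the orthogonal projection onto the column space $\hat S$ of $\hat F$, whereas $\widetilde Y$ lies in the column space $S$ of $F$. We therefore need to approximate a vector of $S$ by one of $\hat S$, both on average and in the last coordinate. The norm
\begin{equation}\label{e:norm}
\|x\|_*=|x_n|+\|x\|/\sqrt n,\qquad x\in\mathbb R^n,
\end{equation}
measures the two errors at once. The eigenvector equation gives an approximation in the opposite direction: every vector of $\hat S$ is close to $S$. Because $\dim S\leq\dim\hat S$, this can be reversed, and the reversal works in any norm. It replaces the whole analysis of $H$.

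\begin{Remark}
The ingredients are classical. The eigenvector equation is also the starting point of \citet{bai}. The dimension count is familiar from the theory of the gap between subspaces \citep[Chapter~IV]{kato}, and passing from an approximation to a projection is Lebesgue's lemma from approximation theory. Our contribution is to combine them in the norm \eqref{e:norm}. For other deterministic coordinatewise bounds on eigenspaces, see \citet{cape} and \citet{damle}.
\end{Remark}

\section{Bounds for the prediction error}\label{s:bounds}

\subsection{Assumptions}

\begin{Assumption}\label{a:noise}
The vectors $U_t$ are iid, centered, Gaussian and independent of $(X_t)$. Moreover, $\mathrm{Cov}(U_{ti},U_{tj})=\gamma^U(i-j)$ with $\sum_{h\in\mathbb Z}|\gamma^U(h)|\leq C_U<\infty$.
\end{Assumption}

\begin{Assumption}\label{a:signal}
(a) The sequence $(X_t)$ is centered and $L^4$-$m$-approximable. (b) Its covariance kernel is continuous and $\sup_sEX_t^4(s)\leq C_X<\infty$.
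\end{Assumption}

\begin{Assumption}\label{a:pcs}
As $T\to\infty$, $\max_{k,\ell\leq L}|\varphi_k(\bs)'\varphi_\ell(\bs)|=O(p)$.
\end{Assumption}

\begin{Assumption}\label{a:err}
The errors $\varepsilon_t$ are iid with mean zero and variance $\sigma_\varepsilon^2<\infty$, and independent of the signals and the noise.
\end{Assumption}

Assumption~\ref{a:signal}(a) means that $X_t=g(\delta_t,\delta_{t-1},\ldots)$ with iid $\delta_t$, and that the numbers $\theta_h=(E\|X_t-X_t^{(h)}\|^4)^{1/4}$, $h\geq1$, are summable. Here $X_t^{(h)}$ is obtained by replacing $\delta_{t-h},\delta_{t-h-1},\ldots$ with independent copies \citep{hk}.

\subsection{Consistency rates}

Throughout, $T\to\infty$ and $p=p(T)\to\infty$. We abbreviate
$$
\kappa=\frac{p}{\hat\gamma_L},\qquad r=\frac1{\sqrt T}+\frac1{\sqrt p}.
$$
For a random rate $a_T$, a quantity is $O_P(a_T)$ if its modulus is at most $a_T$ times a tight sequence. Bounds involving $\kappa$ are infinite, and so hold trivially, where $\hat\gamma_L=0$. We begin with a fixed number of factors.

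\begin{Theorem}\label{t:fixed}
Suppose that Assumptions~\ref{a:L}--\ref{a:err} hold, that $L$ is fixed and that $\kappa=O_P(1)$. Then $|\widehat Y_{T+1}-\widetilde Y_{T+1}|=O_P(r)$. This remains true if the predictor uses an estimate $\hat L$ with $P(\hat L=L)\to1$. The condition on $\kappa$ holds if the smallest eigenvalue of $B'B/p$ stays bounded away from zero, for example if $s_j=j/p$.
\end{Theorem}

\begin{Remark}
The condition $\kappa=O_P(1)$ appears in \citet{hjsignal}, but is not stated in Theorem~1 of \citet{hj}. It cannot simply be dropped. Take $X_t=\zeta_t\beta$ with iid standard normal $\zeta_t$, and a continuous $\beta$ of norm one which vanishes on an interval containing the grid. Then Assumptions~\ref{a:L}, \ref{a:signal} and~\ref{a:pcs} hold with $L=1$, but $\widetilde Y_{T+1}=\zeta_{T+1}$ is independent of the data.
\end{Remark}

The main theorem needs no such condition, since $\kappa$ appears in the rate.

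\begin{Theorem}\label{t:main}
Under Assumptions~\ref{a:L}--\ref{a:err}, for bounded or unbounded $L=L(T)$,
\begin{equation}\label{e:new}
|\widehat Y_{T+1}-\widetilde Y_{T+1}|=O_P\left(\Big(\frac p{\hat\gamma_L}\Big)^{3/2}\Big(\frac1{\sqrt T}+\frac1{\sqrt p}\Big)\right).
\end{equation}
In particular,
\begin{equation}\label{e:old}
|\widehat Y_{T+1}-\widetilde Y_{T+1}|=O_P\left(\Big(\frac p{\hat\gamma_L}\Big)^{4}\frac{L^{11/2}}{\lambda_L^3}\Big(\frac1{\sqrt T}+\frac1{\sqrt p}\Big)\right).
\end{equation}
\end{Theorem}

Statement \eqref{e:old} is Theorem~3 of \citet{hj}. The next result is immediate from \eqref{e:new}.

\begin{Corollary}
If, in the setting of Theorem~\ref{t:main}, $\kappa=O_P(L^\alpha)$ for some $\alpha>0$, then $|\widehat Y_{T+1}-\widetilde Y_{T+1}|=O_P(L^{3\alpha/2}r)$.
\end{Corollary}

Their Corollary~4 has the exponent $4\alpha+3\nu+11/2$, under the additional condition $\lambda_j\geq cj^{-\nu}$ for some $c,\nu>0$.

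\section{Conclusion}\label{s:concl}

The predictor depends on the estimated factors only through their span, and it is enough to compare this span with the true one in a suitable norm. The proof of Theorem~\ref{t:main} never requires $F'F/n$ to be close to the identity, or even invertible. Gaussianity serves only to bound fourth moments. When $\rho_t=0$, as in the original proof, neither weak dependence nor Assumption~\ref{a:pcs} is used. We do not claim that the exponent $3/2$ is optimal.

\appendix
\section{Proofs}

\subsection{A deterministic bound for the prediction error}

\begin{lemm}\label{l:det}
Let Assumption~\ref{a:L} hold and $\hat\gamma_L>0$. Put
$$
\xi=Y_{(-)}-\widetilde Y,\qquad
\eta=\frac{\|U'Z\|_F+\sqrt n\,\|Z'U_n\|}{n\hat\gamma_L}.
$$
Then
\begin{equation}\label{e:det}
|\widehat Y_n-\widetilde Y_n|\leq
2\eta\Big(1+\frac{\|Z_n\|}{\sqrt{\hat\gamma_L}}\Big)\|\widetilde Y\|_*
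+\frac{\|Z_n\|\,\|Z\xi\|}{n\hat\gamma_L}.
\end{equation}
\end{lemm}

\begin{proof}
Let $K=\sum_{\ell\leq L}\hat e_\ell\hat e_\ell'/(n\hat\gamma_\ell)$, so that $\Pi=Z'ZK$ and $\|K\|=1/(n\hat\gamma_L)$. For $x\in\mathbb R^n$ we have $(\Pi x)_n=Z_n'ZKx$, and
$$
\|ZKx\|^2=\sum_{\ell\leq L}\frac{(\hat e_\ell'x)^2}{n\hat\gamma_\ell},\qquad
\|Zx\|^2\geq\sum_{\ell\leq L}n\hat\gamma_\ell(\hat e_\ell'x)^2.
$$
Since $\|x\|\leq\sqrt n\|x\|_*$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:proj}
|(\Pi x)_n|\leq\frac{\|Z_n\|\,\|x\|_*}{\sqrt{\hat\gamma_L}}
\qquad\text{and}\qquad
|(\Pi x)_n|\leq\frac{\|Z_n\|\,\|Zx\|}{n\hat\gamma_L}.
\end{equation}

We claim that some $w\in\hat S$ satisfies
\begin{equation}\label{e:approx}
\|\widetilde Y-w\|_*\leq2\eta\|\widetilde Y\|_*.
\end{equation}
If $\eta>1/2$, take $w=0$. Otherwise let $D=U'ZK$. Every $x\in\hat S$ equals $Z'ZKx$, and hence
$$
x-Dx=FB'ZKx\in S,\qquad
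\|Dx\|_*\leq\Big(\|Z'U_n\|+\frac{\|U'Z\|_F}{\sqrt n}\Big)\|Kx\|\leq\eta\|x\|_*.
$$
Thus $\|x-Dx\|_*\geq\|x\|_*/2$, and $I-D$ maps $\hat S$ injectively into $S$. As $\dim S\leq L=\dim\hat S$, it is onto. So $\widetilde Y=w-Dw$ for some $w\in\hat S$ with $\|w\|_*\leq2\|\widetilde Y\|_*$, and \eqref{e:approx} follows.

Finally, put $d=\widetilde Y-w$. Since $\Pi w=w$,
$$
\widehat Y_n-\widetilde Y_n=(\Pi d)_n-d_n+(\Pi\xi)_n.
$$
Apply the first bound in \eqref{e:proj} to $d$ and the second to $\xi$, and use $|d_n|\leq\|d\|_*$ and \eqref{e:approx}.
\end{proof}

\subsection{Moment lemmas}

Both calculations are standard. The first is of the same kind as Lemma~1 of \citet{baing20}, and the second uses the coupling of \citet{hk}.

\begin{lemm}\label{l:mom}
Under Assumptions~\ref{a:noise} and~\ref{a:signal}(b), $E\|Z_t\|^2=O(p)$ uniformly in $t$, and
$$
\|U'Z\|_F+\sqrt n\,\|Z'U_n\|=O_P(npr).
$$
\end{lemm}

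\begin{proof}
The coordinates of $U_t$ and $Z_t$ have bounded fourth moments. Hence $E\|U_t\|^4$ and $E\|Z_t\|^4$ are $O(p^2)$, which gives $E\|Z_t\|^2=O(p)$ and $E(U_t'Z_t)^2=O(p^2)$. The absolute row sums of $\mathrm{Var}(U_t)$, and so its spectral norm, are at most $C_U$. For $k\neq t$ the vectors $U_t$ and $Z_k$ are independent, so $E(U_t'Z_k)^2\leq C_UE\|Z_k\|^2=O(p)$. Summing over the entries, both $E\|U'Z\|_F^2$ and $nE\|Z'U_n\|^2$ are $O(np^2+n^2p)=O((npr)^2)$. Now use Markov's inequality.
\end{proof}

The next lemma can be skipped if $\rho_t=0$; see Remark~\ref{r:rho}.

\begin{lemm}\label{l:rho}
Under Assumptions~\ref{a:L}--\ref{a:pcs}, $\|\sum_{t\leq T}Z_t\rho_t\|=O_P(\sqrt{npL})$.
\end{lemm}

\begin{proof}
Let $\Phi=(\varphi_1(\bs),\ldots,\varphi_L(\bs))$ and $V(x)=\langle\beta^\perp,x\rangle(\langle x,\varphi_\ell\rangle)_{\ell\leq L}$. Then $Z_t\rho_t=U_t\rho_t+\Phi V(X_t)$. The vectors $U_t\rho_t$ are centered and uncorrelated, so $E\|\sum_tU_t\rho_t\|^2=O(np)$. Assumption~\ref{a:pcs} gives $\|\Phi\|_F^2=O(pL)$. It remains to show that $E\|\sum_tV(X_t)\|^2=O(n)$.

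We have $EV(X_t)=(\lambda_\ell\langle\beta^\perp,\varphi_\ell\rangle)_{\ell\leq L}=0$ and $E\|X_t\|^4\leq C_X$. By Bessel's inequality,
$$
\|V(x)-V(y)\|\leq\|\beta\|(\|x\|+\|y\|)\|x-y\|,
$$
and in particular $E\|V(X_t)\|^2\leq\|\beta\|^2C_X$. For $h\geq1$, the curve $X_{t+h}^{(h)}$ is an independent copy of $X_t$. H\"older's inequality therefore yields
$$
\big|E\,V(X_t)'V(X_{t+h})\big|
=\big|E\,V(X_t)'\big(V(X_{t+h})-V(X_{t+h}^{(h)})\big)\big|
\leq2\|\beta\|^2C_X^{3/4}\theta_h.
$$
These bounds are summable in $h$ and do not depend on $L$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}}]
By Lemma~\ref{l:mom}, $\eta=O_P(\kappa r)$ and $\|Z_n\|=O_P(\sqrt p)$. By \eqref{e:b}, $\|\widetilde Y\|_*=O_P(1)$. By \eqref{e:reg},
$$
Z\xi=\sum_{t\leq T}Z_t\varepsilon_t+\sum_{t\leq T}Z_t\rho_t-Z_n\widetilde Y_n.
$$
The first sum has second moment $\sigma_\varepsilon^2\sum_{t\leq T}E\|Z_t\|^2=O(np)$, the second is covered by Lemma~\ref{l:rho}, and the last term is $O_P(\sqrt p)$. Thus $\|Z\xi\|=O_P(\sqrt{npL})$, and \eqref{e:det} becomes
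$$
|\widehat Y_n-\widetilde Y_n|=O_P\big(\kappa r\,(1+\sqrt\kappa+\sqrt L)\big).
$$
Since $L\hat\gamma_L\leq\mathrm{tr}(Z'Z)/n=O_P(p)$, we have $1\leq L=O_P(\kappa)$. This proves \eqref{e:new}. The ratio of the rate in \eqref{e:new} to the rate in \eqref{e:old} is $\kappa^{-5/2}L^{-11/2}\lambda_L^3=O_P(L^{-8}\lambda_L^3)=O_P(1)$, so \eqref{e:old} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:fixed}}]
The rate follows from \eqref{e:new}, and the predictors based on $L$ and $\hat L$ agree on $\{\hat L=L\}$. For the last assertion, write $Z'Z-FB'BF'=U'Z+Z'U-U'U$. This matrix has norm $O_P(npr)$ by Lemma~\ref{l:mom}, applied also with zero signal. By Weyl's inequality,
$$
\hat\gamma_L/p\geq\lambda_{\min}(B'B/p)\,\lambda_{\min}(F'F/n)-O_P(r),
$$
and $F'F/n\to I_L$ almost surely by the ergodic theorem. If $s_j=j/p$, the entries of $B'B/p$ are Riemann sums of continuous functions, and $B'B/p\to\mathrm{diag}(\lambda_1,\ldots,\lambda_L)$.
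\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal}
Agarwal, A., Shah, D., Shen, D. and Song, D. (2021). On robustness of principal component regression. \emph{J. Amer. Statist. Assoc.} 116. arXiv:1902.10920.

\bibitem[Bai(2003)]{bai}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai and Ng(2006)]{baing06}
Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.

\bibitem[Bai and Ng(2020)]{baing20}
Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Bing et~al.(2021)]{bing}
Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. \emph{J. Mach. Learn. Res.} 22. arXiv:2007.10050.

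\bibitem[Cai and Hall(2006)]{caihall}
Cai, T.~T. and Hall, P. (2006). Prediction in functional linear regression. \emph{Ann. Statist.} 34, 2159--2179.

\bibitem[Cape et~al.(2019)]{cape}
Cape, J., Tang, M. and Priebe, C.~E. (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. \emph{Ann. Statist.} 47, 2405--2439.

\bibitem[Crambes et~al.(2009)]{crambes}
Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37, 35--72.

\bibitem[Damle and Sun(2019)]{damle}
Damle, A. and Sun, Y. (2019). Uniform bounds for invariant subspace perturbations. arXiv:1905.07865.

\bibitem[H\"ormann and Jammoul(2021)]{hj}
H\"ormann, S. and Jammoul, F. (2021). Prediction in functional regression with discretely observed and noisy covariates. arXiv:2112.06486, version of December 2021.

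\bibitem[H\"ormann and Jammoul(2022)]{hjsignal}
H\"ormann, S. and Jammoul, F. (2022). Consistently recovering the signal from noisy functional data. \emph{J. Multivariate Anal.} 189. arXiv:2012.05051.

\bibitem[H\"ormann and Kokoszka(2010)]{hk}
H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{Ann. Statist.} 38, 1845--1884.

\bibitem[Kato(1966)]{kato}
Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer.

\bibitem[Ofner and H\"ormann(2024)]{ofner}
Ofner, M. and H\"ormann, S. (2024). Covariate-informed reconstruction of partially observed functional data via factor models. arXiv:2305.13152, version of May 2024.

\end{thebibliography}

\end{document}
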